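# A Short Convergence Proof for SarsaLandmark

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SarsaLandmark learns in a partially observable Markov decision process (POMDP) by clearing its eligibility traces at fully observed "landmark" states. James and Singh stated, with a proof sketch, that under a fixed policy its Q-values converge to stationary averages of the Q-values of the hidden states. We give a short, complete convergence proof for the online algorithm, using one identity for the trace, one martingale construction and one change of variables. The proof also shows that the statement needs a correction. The claimed limit is right for accumulating traces, but it can be wrong for the replacing traces in the published update equations. We obtain the exact limit for both.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

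**Keywords:** reinforcement learning, POMDP, landmark, eligibility trace, convergence

## 1. INTRODUCTION

An agent that cannot tell hidden states apart may be permanently misled by its own value estimates. SarsaLandmark, due to James and Singh [5], addresses this by bootstrapping only at states that the agent can identify. Their main theorem gives the limit of the algorithm under a fixed memoryless policy.

Their sketch has two stages: the landmark values converge as they would in the underlying MDP, and the other values then follow. Completing it means proving convergence at each stage, with correlated data and with Q-values that change while traces are still active. We know of no published completion.

The closest complete arguments concern general linear temporal difference (TD) learning. Tsitsiklis and Van Roy [13] prove that the mean update matrix is definite and then invoke the theory of Benveniste et al. [2]. Anand and Precup [1] take this route for an algorithm that also skips aliased states, and Kara [6] adapts it to non-Markov data, using stopping times to bound the iterates. For SarsaLandmark the matrix need not be definite. One could instead use the ODE method of Liu et al. [9], which rests on a substantial stability theorem.

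Our proof treats all Q-values at once and quotes no stochastic approximation theorem. It needs no ODE, no comparison with an offline algorithm and no separate proof that the iterates are bounded.

Its ingredients have precedents. The role of landmarks is the insight of [5]. Stationary traces appear in [13], and arguments from signs and row sums in [12, 1]. The martingale is a weighted form of Gordin's construction [3] (compare McLeish [10]). The change of variables is a linear instance of the perturbed-state method [8], and linear recursions have been analyzed path by path before [7].

Our contributions are *a)* an example showing that the theorem of [5] is false as printed (Section 4), and *b)* a self-contained proof of the corrected theorem and its two corollaries, together with the true limit of the printed algorithm (Section 5).

## 2. POMDP BACKGROUND

We use the model of [5]. States $s$, observations $o$ and actions $a$ range over finite sets, and the discount factor satisfies $0\le\gamma<1$. Given the past, the payoff $r_t$ has mean $R^{a_t}(s_t)$ and bounded variance. A *landmark* is a state that always emits the same observation, which no other state emits. Let $L_t=1$ when the agent is at a known landmark, and $L_t=0$ otherwise.

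Fix a memoryless policy $\pi(a|o)$. It induces a policy $\pi_M$ on the underlying MDP, with Q-value function $Q^{\pi_M}$. Write

$$z_t=(s_t,o_t,a_t),\qquad x_t=(o_t,a_t),\qquad q(z_t)=Q^{\pi_M}(s_t,a_t).$$

In a continuing task, put $\gamma_t=\gamma$. In an episodic task, join the episodes end to end and add to $z_t$ a bit marking the first step of an episode. Put $\gamma_t=0$ at those steps and $\gamma_t=\gamma$ elsewhere. In both cases $z_t$ is a finite Markov chain. If $E_t$ denotes expectation given the full history up to $z_t$, the Bellman equation says that

$$m_t=r_t+\gamma_{t+1}q(z_{t+1})-q(z_t)$$

satisfies $E_tm_t=0$.

As [5] presupposes, the chain has a unique stationary distribution $\mu$. Transient states are allowed, and $p$ denotes the period of the recurrent class. Let $X=\{x:\mu(x)>0\}$. Other observation-action pairs occur only finitely often, so the theorem concerns $X$. The limit claimed in [5] is

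$$Q^\pi(o,a)=\sum_s Prob(s|o,\pi)\,Q^{\pi_M}(s,a), \tag{1}$$

where $Prob(s|o,\pi)=\mu(s|o)$.

We quote two textbook facts. Throughout, $C$ denotes a constant that may change between uses.

**Fact 1.** For a finite chain with one recurrent class, of period $p$, there is a $\theta\in(0,1)$ such that, from any start, the average of the distributions at times $n,\dots,n+p-1$ is within $C\theta^n$ of $\mu$ in total variation.

**Fact 2.** A martingale whose increments have summable second moments converges with probability one (w.p.1).

## 3. SARSALANDMARK BACKGROUND

Starting from any $Q_0$ and from $\eta_{-1}=0$, the algorithm updates every pair $x$ by

$$\eta_t(x)=\gamma_t(1-L_t)\,\eta_{t-1}(x)+w_t\mathbf 1\{x_t=x\}, \tag{2}$$

$$Q_{t+1}(x)=Q_t(x)+\alpha_t\eta_t(x)\big[r_t+\gamma_{t+1}Q_t(x_{t+1})-Q_t(x_t)\big]. \tag{3}$$

The weight $w_t$ selects one of the two usual kinds of trace [11].

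- **Accumulating:** $w_t=1$. This matches the verbal description in [5], in which a visit is credited with the discounted payoffs up to the next landmark and that landmark's discounted value.
- **Replacing:** $w_t=1-\gamma_t(1-L_t)\eta_{t-1}(x_t)$, so that $\eta_t(x_t)=1$. This gives the equations printed in [5].

Setting $L_t\equiv0$ gives Sarsa(1). For either trace,

$$1-\gamma\le w_t\le1,\qquad \mathbf 1\{x_t=x\}\le\eta_t(x)\le\frac1{1-\gamma}.$$

Given $z_t$, the value $\eta_t(x)$ is an affine function of $\eta_{t-1}(x)$ with slope in $[0,\gamma]$. Hence the trace $\eta_t^\ell$ computed from $z_{t-\ell},\dots,z_t$ alone, starting from zero, satisfies

$$|\eta_t(x)-\eta_t^\ell(x)|\le C\gamma^\ell. \tag{4}$$

For the stationary chain indexed by all integers, the same estimate shows that $\eta_t=\lim_\ell\eta_t^\ell$ exists. It satisfies (2) and (4), and $(z_t,\eta_t)$ is stationary. We write $\bar E$ for expectation in this stationary process. The actual run may start anywhere.

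## 4. MOTIVATING COUNTEREXAMPLE

Take a single action and a deterministic cycle $0\to1\to2\to0$. State 0 is a landmark, and states 1 and 2 share the observation $o$. The payoffs on leaving states $0,1,2$ are $0,-\gamma,1$, so their values are $0,0,1$. Equation (1) therefore assigns $o$ the value $1/2$.

Theorem 1 below, whose proof does not use this example, shows that the actual limit weights each visit by $w_t$. Table 1 gives the results.

| Algorithm | $w_t$ in state 1 | $w_t$ in state 2 | Limit at $o$ |
|---|---|---|---|
| Either algorithm, accumulating | $1$ | $1$ | $1/2$ |
| SarsaLandmark, replacing | $1$ | $1-\gamma$ | $(1-\gamma)/(2-\gamma)$ |
| Sarsa(1), replacing | $1-\gamma^2$ | $1-\gamma$ | $1/(2+\gamma)$ |

**Table 1: Limits on the three-state cycle. They are distinct whenever $0<\gamma<1$.**

With replacing traces, SarsaLandmark thus agrees neither with (1) nor with Sarsa(1). At $\gamma=0.9$ its limit is $1/11$. Van Seijen et al. [14] observed the same effect of replacing traces on TD($\lambda$) in a two-state example.

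The step sizes also need care. Start in state 0, with $Q_0=0$ at the landmark and $Q_0=1$ at $o$. Let $\alpha_t=1/(t+1)$ when $s_t=2$, and $\alpha_t=0$ otherwise. This is a deterministic schedule with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Yet the TD-error in state 2 is zero, so $Q_t$ never moves under either trace. Periodic chains therefore require a further condition, and we use the customary one that $\alpha_t$ is nonincreasing.

Adding a self-loop of probability $1/2$ at state 0 makes the chain aperiodic. The same step-size rule, which now depends on the observed history, still fails. So arbitrary history-dependent step sizes cannot be allowed either.

## 5. ANALYSIS FOR POLICY EVALUATION

**THEOREM 1.** *Consider any landmark-POMDP and memoryless policy as in Section 2. Let $\alpha_t\ge0$ be a deterministic schedule with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, nonincreasing if $p>1$. For either trace, w.p.1 and for all $x\in X$,*

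$$Q_t(x)\longrightarrow Q^*(x):=\frac{\bar E[w_t\,q(z_t)\mid x_t=x]}{\bar E[w_t\mid x_t=x]}. \tag{5}$$

*For accumulating traces, $Q^*$ is the function $Q^\pi$ of Equation (1).*

**Proof.** The last assertion holds because $w_t=1$ and $\mu(s|o,a)=\mu(s|o)$, the action being drawn from $o$ alone.

For a function $f$ of $z$, define vectors indexed by $X$:

$$D_tf=\eta_t\,\big[f(z_t)-\gamma_{t+1}f(z_{t+1})\big],\qquad Df=\bar E[D_tf].$$

Regard a vector indexed by $X$ as a function of $z$ through the pair $(o,a)$, with value zero off $X$. On such vectors $D_t$ and $D$ act as square matrices, and the $D_t$ are uniformly bounded. We use the maximum norm and its induced matrix norm. W.p.1 the chain enters its recurrent class, and from then on (3) reads

$$Q_{t+1}=Q_t+\alpha_t\big[\eta_tm_t-D_t(Q_t-q)\big]. \tag{6}$$

**Step 1: The mean update contracts toward $Q^*$.** Shift time by one in the second term of $Df$, and then use (2):

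$$
\begin{aligned}
Df(x)&=\bar E\big[(\eta_t(x)-\gamma_t\eta_{t-1}(x))f(z_t)\big]\\
&=\bar E\big[w_t\mathbf 1\{x_t=x\}f(z_t)\big]-\bar E\big[\gamma_t\eta_{t-1}(x)L_tf(z_t)\big].
\end{aligned}\tag{7}
$$

Take $f=Q^*-q$. The first term vanishes by the definition of $Q^*$. The second vanishes because a landmark observation determines the state, so that $Q^*=q$ at landmarks. Thus

$$D(Q^*-q)=0. \tag{8}$$

Taking $f$ in (7) to be the indicator of a pair other than $x$ shows that the off-diagonal entries of $D$ are nonpositive. By the definition of $D$, row $x$ sums to

$$\bar E[\eta_t(x)(1-\gamma_{t+1})]\ \ge\ c:=(1-\gamma)\min_{x'\in X}\mu(x')>0.$$

For all small $\alpha\ge0$, the matrix $I-\alpha D$ is therefore nonnegative with row sums at most $1-c\alpha$. Hence

$$\|I-\alpha D\|\le1-c\alpha. \tag{9}$$

**Step 2: The noise series converges.** Fix $f$ and $x$, and let $\xi_t=(D_tf-Df)(x)$. We show that $\sum\alpha_t\xi_t$ converges w.p.1.

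Given $t,j\ge0$, put $\ell=\lfloor j/2\rfloor$ and consider $k=t+j,\dots,t+j+p-1$. By (4), substituting $\eta_k^\ell$ for $\eta_k$ changes $\xi_k$ by at most $C\gamma^\ell$. The result is a function $g(z_{k-\ell},\dots,z_{k+1})$, the same for each $k$, with $|g|\le C$ and $|\bar Eg|\le C\gamma^\ell$. These windows begin at $p$ consecutive times, all at least $j/2$ steps after $t$. The Markov property and Fact 1 give

$$\Big|\sum_{i=0}^{p-1}E_t\xi_{t+j+i}\Big|\le C\rho^j,\qquad\rho=\max(\gamma,\theta)^{1/2}<1. \tag{10}$$

Define

$$v_t=\sum_{j\ge0}\alpha_{t+j}E_t\xi_{t+j}.$$

This series converges, and its partial sums are bounded in absolute value by a deterministic $b_t$ with $\sum b_t^2<\infty$:

- If $p=1$, take $b_t=C\sum_j\rho^j\alpha_{t+j}$. This is square-summable by the triangle inequality in $\ell^2$.
- If $p>1$, the partial sums of $\sum_jE_t\xi_{t+j}$ are uniformly bounded, by (10) and the boundedness of $\xi$. Since $\alpha_t$ decreases to zero, summation by parts gives convergence and the bound $b_t=C\alpha_t$.

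By dominated convergence, $v_t=E_t[\alpha_t\xi_t+v_{t+1}]$. So $\sum_{k<t}\alpha_k\xi_k+v_t$ is a martingale, with increments bounded by $C\alpha_t+b_t+b_{t+1}$. It converges by Fact 2, and $v_t\to0$, which proves the claim.

**Step 3: A change of variables removes the noise.** Let $n_t=\eta_tm_t-D_t(Q^*-q)$. The series $\sum\alpha_t\eta_tm_t$ converges by Fact 2. Together with Step 2 and (8), this shows that w.p.1 the tails

$$u_t=\sum_{k\ge t}\alpha_kn_k,\qquad U_t=\sum_{k\ge t}\alpha_k(D_k-D)$$

exist and tend to zero. Fix a sample path on which this happens and on which (6) eventually holds. Put

$$e_t=Q_t-Q^*+u_t,\qquad y_t=(I-U_t)e_t.$$

Equation (6) becomes $e_{t+1}-e_t=-\alpha_tD_t(e_t-u_t)$. Also,

$$y_{t+1}-y_t=(I-U_{t+1})(e_{t+1}-e_t)+\alpha_t(D_t-D)e_t.$$

On substitution the terms $\pm\alpha_tD_te_t$ cancel. Using $e_t=y_t+U_te_t$, we are left with

$$y_{t+1}=(I-\alpha_tD)y_t+\alpha_th_t,$$

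where

$$h_t=(U_{t+1}D_t-DU_t)e_t+(I-U_{t+1})D_tu_t.$$

Fix $\varepsilon>0$. Since $U_t\to0$ and $u_t\to0$, for all large $t$ we have $\|e_t\|\le2\|y_t\|$ and $\|h_t\|\le\frac c2(\|y_t\|+\varepsilon)$. Since $\alpha_t\to0$, (9) then gives

$$\|y_{t+1}\|-\varepsilon\le\big(1-\tfrac c2\alpha_t\big)\big(\|y_t\|-\varepsilon\big)$$

for all large $t$. Because $\sum\alpha_t=\infty$, iterating yields $\limsup\|y_t\|\le\varepsilon$. Hence $y_t\to0$, so $e_t\to0$ and $Q_t\to Q^*$. ∎

**COROLLARY 1.** *With either trace, if $s$ is a landmark with observation $o$ and $(o,a)\in X$, then $Q_t(o,a)\to Q^{\pi_M}(s,a)$ w.p.1.*

This holds because $Q^*=q$ at landmarks, as noted in Step 1.

**COROLLARY 2.** *With accumulating traces, SarsaLandmark and Sarsa(1) converge w.p.1 to the same function $Q^\pi$ on $X$.*

The proof never requires a landmark to be visited, so it also applies with $L_t\equiv0$. The separate Monte-Carlo result [4] used in [5] is not needed.

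**COROLLARY 3.** *With replacing traces, the limit at $x\in X$ equals $Q^\pi(x)$ exactly when $w_t$ and $q(z_t)$ are uncorrelated given $x_t=x$ in the stationary process. In particular, equality holds if the traces are always cleared between successive occurrences of $x$.*

The first assertion is a rearrangement of (5). In the second case, $w_t=1$ whenever $x_t=x$.

**Step sizes based on visit counts.** The proof extends to step sizes $\alpha_t\kappa_t(x)$, where $\kappa_t(x)\ge0$ is determined by the history up to $z_t$ and converges w.p.1 to a constant $\kappa(x)>0$. This covers $(1+\text{visits to }x)^{-\beta}$ for $1/2<\beta\le1$, with $\alpha_t=(1+t)^{-\beta}$ and $\kappa(x)=\mu(x)^{-\beta}$.

Let $K_t$ and $K$ be the corresponding diagonal matrices. In Step 3, use $KD_t$ and $KD$ in place of $D_t$ and $D$, and put $n_t=K_t\eta_tm_t-KD_t(Q^*-q)$. The matrix $KD$ satisfies (9) with a new $c>0$. The series $\sum\alpha_tK_t\eta_tm_t$ converges by Fact 2, because capping $\kappa_t$ at $2\kappa$ changes only finitely many terms. The remaining term $\alpha_t(K-K_t)D_t(Q_t-q)$ adds to $\|h_t\|$ at most a vanishing multiple of $1+\|e_t\|$, so the final estimate is unchanged.

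## 6. DISCUSSION

All the information about landmarks enters through Equation (7). Its first term identifies the limit. Its second term, which accounts for bootstrapping, involves only landmarks and so adds no bias. The same identity gives the contraction (9), which is why the landmark values need no separate treatment.

The maximum norm also spares us any definiteness argument. On the cycle of Section 4, with accumulating traces,

$$D=\frac13\begin{pmatrix}1-\gamma^3&0\\-\gamma-\gamma^2&2\end{pmatrix}.$$

The symmetric part of this matrix is indefinite at $\gamma=0.9$, although (9) holds.

In practice, an implementation that is meant to compute (1) should use accumulating traces whenever an observation-action pair can repeat between landmarks. Like the analysis in [5], ours concerns a fixed policy and does not address convergence for control.

## 7. REFERENCES

[1] N. Anand and D. Precup. Preferential temporal difference learning. In *ICML*, 2021.

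[2] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

[4] T. Jaakkola, S. P. Singh, and M. I. Jordan. Reinforcement learning algorithm for partially observable Markov decision problems. In *Advances in Neural Information Processing Systems 7*, pages 345–352, 1995.

[5] M. R. James and S. Singh. SarsaLandmark: An algorithm for learning in POMDPs with landmarks. In *AAMAS*, pages 585–592, 2009.

[6] A. D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

[7] M. A. Kouritzin. On the convergence of linear stochastic approximation procedures. *IEEE Transactions on Information Theory*, 42(4):1305–1309, 1996.

[8] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

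[9] S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research*, 26, 2025.

[10] D. L. McLeish. A maximal inequality and dependent strong laws. *Annals of Probability*, 3(5):829–839, 1975.

[11] S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22:123–158, 1996.

[12] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

[13] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[14] H. van Seijen, A. R. Mahmood, P. M. Pilarski, M. C. Machado, and R. S. Sutton. True online temporal-difference learning. *Journal of Machine Learning Research*, 17, 2016.
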